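# Exact Local Prior Conditions for Doob's Theorem at Every Temperature

Claude

*Autonomous unpublished manuscript*

***Abstract*— The Gibbs algorithm reweights a prior by the likelihood raised to a power ρ. For ρ = 1, Doob's theorem says that it is consistent at almost every parameter drawn from that prior. We show that this is false for every other ρ, and we determine exactly how much prior mass repairs it. Suppose that Hellinger balls of squared radius ε have prior mass at least v(ε). For ρ < 1, this guarantees consistency if and only if ln(1/v) is integrable. For ρ > 1, it does so if and only if $v^{-(1-1/\rho)}$ is integrable. In regular models of dimension ℓ ≥ 3, the parametric rate is guaranteed precisely up to the Sobolev exponent ρ = ℓ/(ℓ−2). For non-parametric priors with entropy exponent r, any ρ < 1 degrades the worst-case average risk from $O(n^{-1/(1+r)})$ to exactly the order $\min(1,n^{r-1})$. We also prove that Doob's theorem holds for all ρ < 1 and all priors if the densities have finite entropy relative to one fixed distribution.**

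***Index Terms*— Doob's theorem, fractional posterior, Gibbs algorithm, lower bound, prior mass, Sobolev inequality**

## I. Introduction

This paper asks when the Gibbs algorithm learns a parameter drawn from its own prior. Zhang [1] bounded the risk of this algorithm, for small inverse temperature ρ, by the local decay of the prior. He compared the result with lower bounds in which the true parameter is sampled from the prior. For density estimation, the two sides match under boundedness or moment assumptions on likelihood ratios. However, once the truth is sampled from the prior, the choice ρ = 1 is consistent without any assumption. We want to know for which other ρ the local prior decay alone is enough.

A *model* consists of jointly measurable densities $p_\theta$, $\theta\in\mathcal G$, with respect to a σ-finite measure μ on $\mathcal Z$, together with a prior π on $\mathcal G$. Both spaces are standard Borel. Given iid observations $Z_1,Z_2,\dots$ from $P_\theta$, the Gibbs algorithm is

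$$d\hat\pi_\rho(a)=\frac{L_n(a)^\rho\,d\pi(a)}{\int L_n^\rho\,d\pi},\qquad L_n(a)=\prod_{i=1}^n p_a(Z_i).$$

It is well defined when the denominator is positive and finite. We measure both the loss and the local prior structure by the Hellinger distance:

$$h^2(\theta,a)=1-\int\sqrt{p_\theta p_a}\,d\mu,\qquad \pi_\theta(\epsilon)=\pi\{a:h^2(\theta,a)\le\epsilon\}.$$

The algorithm is *consistent at θ* if, almost surely under $P_\theta$, it is well defined for large n and $\mathbf E_{a\sim\hat\pi_\rho}h^2(\theta,a)\to0$. It *fails at θ* if, almost surely, it is well defined for all n and this convergence does not hold. Its risk and average risk are

$$R_n(\theta,\rho)=\mathbf E_\theta\mathbf E_{a\sim\hat\pi_\rho}h^2(\theta,a),\qquad \bar R_n(\rho)=\mathbf E_{\theta\sim\pi}R_n(\theta,\rho).$$

Doob's theorem [2], [3] states that $\hat\pi_1$ is consistent at π-almost every θ, in every model.

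For a non-decreasing $v:(0,1]\to(0,1]$, let $\mathcal M(v)$ be the class of models such that $\pi_\theta(\epsilon)\ge c\,v(\epsilon)$ for some c > 0 and all θ and ε. Our main result is that, for ρ ≠ 1, Doob's theorem holds throughout $\mathcal M(v)$ if and only if

$$\int_0^1\ln\frac1{v(\epsilon)}\,d\epsilon<\infty\quad(\rho<1),\qquad\quad\int_0^1\frac{d\epsilon}{v(\epsilon)^{1-1/\rho}}<\infty\quad(\rho>1).\tag{1}$$

For the Hellinger versions of the parametric and non-parametric local priors of [1], we obtain the following behavior of $\bar R_n(\rho)$.

| Local prior | ρ < 1 | ρ = 1 | ρ > 1 |
|---|---|---|---|
| $\pi_\theta(\epsilon)\asymp\epsilon^d$ | $O(1/n)$ | $O(1/n)$ | $O(1/n)$ if $(d-1)\rho<d$; otherwise can fail |
| $\ln(1/\pi_\theta(\epsilon))=O(\epsilon^{-r})$ | $O(\min(1,n^{r-1}))$, attained | $O(n^{-1/(1+r)})$ | can fail |

Taking ρ < 1 is commonly regarded as safer than Bayesian updating, because positive mass on KL-neighborhoods of the truth then suffices for consistency [4], with corresponding rates [5], [6]. These results do not settle our question, since a prior can give zero mass to the KL-neighborhoods of almost all of its own draws. For ρ > 1, the sufficient conditions we know either control the log-likelihood uniformly in the parameter, as in [7], or use Kraft-type sums over a countable model, as in [8]. We are not aware of an earlier counterexample to Doob's theorem for ρ < 1, or of a sharp prior mass condition on either side of ρ = 1.

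Section II presents the basic inequalities. Section III derives upper bounds, and Section IV applies them to familiar models. Section V gives the matching lower bounds. Longer proofs are collected in Section VI, and Section VII discusses the results.

The letters c and C denote positive constants that may change between occurrences. We freely use $h^2\le\mathrm{TV}\le\sqrt2\,h$, where TV is the total variation distance, and $h^2(P^n,Q^n)=1-(1-h^2(P,Q))^n\le nh^2(P,Q)$.

## II. Prior Mass Inequalities

For ρ > 1 and $A\subset\mathcal G$, write

$$s=1-\frac1\rho,\qquad\Gamma_n(A)=n\int_A\int_0^{1/n}\pi_a(\epsilon)^{-s}\,d\epsilon\,d\pi(a).$$

Let $\|\cdot\|$ denote the $L^2$ norm in the observations. Our analysis of ρ > 1 rests on the following lemma.

*Lemma 2.1 (Prior Mass Sobolev Inequality):* Let ρ > 1. Let $F(a,z)\ge0$ be measurable on $\mathcal G\times\mathcal Z^n$ and vanish for $a\notin A$. Assume that for all $a,b\in\mathcal G$,

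$$\|F(a,\cdot)\|\le M,\qquad\|F(a,\cdot)-F(b,\cdot)\|\le M\sqrt n\,h(a,b).$$

Then

$$\int\Big(\int F^{2\rho}\,d\pi\Big)^{1/\rho}d\mu^n\le2^{2\rho+1}M^2\,\Gamma_n(A).$$

The prior need not be doubling or otherwise regular. The proof adapts an elementary argument for the fractional Sobolev inequality, usually attributed to Brezis, which chooses the radius of a ball pointwise in the manner of Hedberg [9]. Studying the square root of the likelihood through its increments goes back to Ibragimov and Has'minskii [10].

Taking $F=\sqrt{L_n}$ and $M=\sqrt2$ gives

$$\int\Big(\int L_n^\rho\,d\pi\Big)^{1/\rho}d\mu^n\le4^{\rho+1}\Gamma_n(\mathcal G).\tag{2}$$

Thus the Gibbs normalizer is almost surely finite when $\Gamma_n(\mathcal G)<\infty$. Away from the truth θ, we can also gain an exponential factor. Define

$$D_n(A)=\int_A\Big(\frac{L_n(a)}{L_n(\theta)}\Big)^\rho d\pi(a),\qquad D_n=D_n(\mathcal G),$$

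so that $\hat\pi_\rho(A)=D_n(A)/D_n$.

*Lemma 2.2 (Localization):* Let ρ > 1, $n\epsilon\ge5$ and $h^2(\theta,\theta')\ge\epsilon$. Let B and $B^*$ be the closed h-balls around θ′ of radii $\gamma=\sqrt\epsilon/256$ and 2γ. There is an event Ω such that

$$\mathbf P_\theta(\Omega^c)\le e^{-cn\epsilon},\qquad\mathbf E_\theta\big[\mathbf 1_\Omega\,D_n(B)^{1/\rho}\big]\le Ce^{-cn\epsilon}\,\Gamma_n(B^*),$$

where c and C depend only on ρ.

For the denominator, we use balls so small that n observations barely distinguish their elements. This idea is classical [11]–[13]. We need it in the following maximal form.

*Lemma 2.3 (Denominator Bound):* For all ρ, ε > 0,

$$\mathbf P_\theta\Big(\min_{m\le n}D_m<2^{-2\rho-1}\pi_\theta(\epsilon)\Big)\le16n\epsilon.\tag{3}$$

Consequently, the condition

$$\int_0^1\ln\frac1{\pi_\theta(\epsilon)}\,d\epsilon<\infty\tag{4}$$

implies that, almost surely, $D_n>0$ for all n and

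$$\liminf_{n\to\infty}n^{-1}\ln D_n\ge0.\tag{5}$$

## III. Upper Bounds

### A. General convergence results

For ρ < 1, we combine Lemma 2.3 with the argument behind the information exponential inequality of [1].

*Theorem 3.1:* Let ρ < 1 and let θ satisfy (4). Then $\hat\pi_\rho$ is consistent at θ, and

$$R_n(\theta,\rho)\le\frac8{\min(\rho,1-\rho)}\int_0^{1/n}\ln\frac8{\pi_\theta(\epsilon)}\,d\epsilon.$$

For ρ > 1, the prior structure around false parameters matters as well.

*Theorem 3.2:* Let ρ > 1. Assume that $(\mathcal G,h)$ is totally bounded and $\Gamma_1(\mathcal G)<\infty$. Then $\hat\pi_\rho$ is consistent at every θ satisfying (4), and in particular at π-almost every θ.

The next result is closer in spirit to Doob's theorem, since it assumes nothing about the prior.

*Theorem 3.3 (Finite Entropy Suffices):* Consider any model and any probability distribution Q with a μ-density. For π-almost every θ such that $D_{KL}(P_\theta\|Q)<\infty$, the Gibbs algorithm is consistent at θ for every ρ < 1.

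The proof first bounds the Bayesian marginal likelihood by a coding argument of the kind used in [8], [12]. It then transfers that bound from ρ = 1 to ρ < 1.

### B. Rates under local prior decay conditions

*1) Parametric type:* We call a model *parametric with exponent d > 0* if $c\epsilon^d\le\pi_\theta(\epsilon)\le C\epsilon^d$ for all θ and all $\epsilon\in(0,1]$.

*Theorem 3.4:* In such a model, $\sup_\theta R_n(\theta,\rho)=O(1/n)$ whenever $(d-1)\rho<d$.

For d ≤ 1, every ρ is allowed. For d > 1, the bound on ρ is the Hölder conjugate of d.

*2) Non-parametric type:* We call a model *non-parametric with exponent r > 0* if $\ln(1/\pi_\theta(\epsilon))\le C\epsilon^{-r}$ for all θ and all $\epsilon\in(0,1]$.

*Corollary 3.1:* In such a model, $\bar R_n(1)=O(n^{-1/(1+r)})$. For each ρ < 1, $\sup_\theta R_n(\theta,\rho)=O(\min(1,n^{r-1}))$.

*Proof:* The second claim follows from Theorem 3.1 if r < 1. If r ≥ 1, it follows from h ≤ 1, the algorithm being well defined by (3) and $\mathbf E_\theta D_n\le1$.

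For the first claim, we use the theorem of Le Cam and Birgé [11], [14]: if $n\epsilon\ge1$ and $\mathcal G$ is covered by $e^{n\epsilon}$ balls of squared radius ε, then some estimator $\tilde\theta$ satisfies $\sup_\theta\mathbf E_\theta h^2(\theta,\tilde\theta)\le C\epsilon$. Counting disjoint balls shows that this applies with $\epsilon=Cn^{-1/(1+r)}$. Given the data, θ and a draw from $\hat\pi_1$ have the same law. Hence $\bar R_n(1)\le4\,\mathbf E\,h^2(\theta,\tilde\theta)$. ■

## IV. Some Examples

### A. Regular models

Call a model *regular of dimension ℓ* if π is uniform on $\mathcal G=[0,1]^\ell$ and $c|\theta-a|\le h(\theta,a)\le C|\theta-a|$. It is then parametric with d = ℓ/2. The Euclidean structure lets us include the endpoint of Theorem 3.4.

*Theorem 4.1:* If $(\ell-2)\rho\le\ell$, then $\sup_\theta R_n(\theta,\rho)=O(1/n)$ in every regular model of dimension ℓ. If $(\ell-2)\rho>\ell$, there is such a model in which $\hat\pi_\rho$ is almost surely undefined for all large n.

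For instance, counting every observation twice preserves the rate in all regular models of dimension at most four, but not in dimension five.

### B. Bounded densities

Suppose that μ is a probability measure and each $p_\theta$ is bounded, with a bound that may depend on θ. Theorem 3.3 with Q = μ gives Doob's theorem for every prior and every ρ < 1. The densities may vanish anywhere, so all pairwise KL-divergences may be infinite. Theorem 5.2 below shows that this statement does not extend to ρ > 1.

## V. Lower Bounds

Let $\mathcal G=\{0,1\}^{\mathbb N}$ carry the uniform prior. Given v, draw U uniformly from (0,1] and put

$$K=1+\lfloor\log_2(1/v(U))\rfloor,\qquad w_k=\mathbf P(K=k).$$

A *digit model* has the form $P_\theta=\sum_kw_kQ_{k,\theta}$, where the probability measure $Q_{k,\theta}$ depends only on the first k digits of θ.

Every digit model belongs to $\mathcal M(v)$. Indeed, let k be the value of K at U = ε. Parameters that share k digits are within total variation distance $\mathbf P(K>k)\le\epsilon$, so $\pi_\theta(\epsilon)\ge2^{-k}\ge v(\epsilon)/2$. Moreover, $2^K>1/v(U)$. Divergence of the two integrals in (1) therefore implies $\mathbf EK=\infty$ and $\mathbf E2^{sK}=\infty$, respectively.

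### A. The case ρ < 1

Let $O_k$ be the set of sequences whose first $\lceil\sqrt k\rceil$ digits are zero. In our first digit model, an observation is a pair (K, X), where

$$X=\begin{cases}\text{the first }K\text{ digits of }\theta,&\theta\notin O_K,\\ K\text{ independent fair bits},&\theta\in O_K.\end{cases}\tag{6}$$

For θ ≠ 0, all sufficiently long strings in the sample are exact prefixes of θ. Nevertheless, the algorithm concludes infinitely often that the whole sample is noise.

*Theorem 5.1:* If $\mathbf EK=\infty$, then in model (6) the Gibbs algorithm fails at every θ ≠ 0, for every ρ < 1.

*Remark 5.1:* Relative to the noise distribution $P_0$, the log-likelihood of the truth lies in $[0,K\ln2]$. For any increasing $\Phi(x)=o(x)$, we can choose K with $\mathbf EK=\infty$ and $\mathbf E\Phi(K)<\infty$. So the first moment of the log-likelihood in Theorem 3.3 cannot be replaced by any weaker moment.

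A variant of the construction shows that the rate in Corollary 3.1 is exact.

*Theorem 5.2* and *Theorem 5.3* below treat ρ > 1 and this rate, respectively.

### B. The case ρ > 1

Let $\mathcal T$ be the set of ρ > 1 for which the second integral in (1) diverges. It is empty or a half-line.

*Theorem 5.2:* If $\mathcal T\ne\emptyset$, there is a digit model, with μ a probability measure and each $p_\theta$ bounded and at least 1/2, such that for every $\rho\in\mathcal T$:

- under every $P_\theta$, the measure $\hat\pi_\rho$ almost surely converges weakly to the point mass at the zero sequence;
- the algorithm fails at π-almost every θ.

If $v(\epsilon)=\epsilon^d$, this model is parametric with exponent d.

Attraction to one fixed parameter also occurs in Ferguson's inconsistent maximum likelihood estimate [15]. To reach the exact threshold, our construction spreads the attracting spikes over many scales of the prior.

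### C. Matching the upper bounds

*Theorem 5.3:* For each r > 0, there is a non-parametric model with exponent r such that, for every ρ < 1,

$$\liminf_{n\to\infty}\frac{\bar R_n(\rho)}{\min(1,n^{r-1})}>0.$$

For r ≤ 1, tempering thus multiplies the average risk in this model by a factor of order at least $n^{r^2/(1+r)}$. We can now state the main result in full.

*Corollary 5.1 (Integral Test):* Let ρ ≠ 1. If the corresponding integral in (1) converges, then $\hat\pi_\rho$ is consistent at every parameter of every model in $\mathcal M(v)$. If it diverges, then $\hat\pi_\rho$ fails at almost every parameter of some model in $\mathcal M(v)$.

*Proof:* A uniform lower bound on the masses of balls implies total boundedness. Also, $\ln x\le x^s/s$ for s > 0. The first claim therefore follows from Theorems 3.1 and 3.2. The second follows from Theorems 5.1 and 5.2. ■

*Corollary 5.2:* There is a single model in which, at almost every parameter, the Gibbs algorithm is consistent for ρ = 1 and fails for every ρ ≠ 1.

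*Proof:* Take $v(\epsilon)=e^{-1/\epsilon}$ and form the product of the models in Theorems 5.1 and 5.2. The Gibbs posterior factorizes, and the Hellinger distance between products is at least that between either pair of factors. ■

## VI. Proofs

### A. Proofs for Section II

**Lemma 2.1** (the Sobolev inequality).

*Proof:* Truncating F at a constant preserves the assumptions. By monotone convergence, we may take F bounded. For $V\in(0,1]$, let

$$e_a(V)=\min\{\epsilon\ge0:\pi_a(\epsilon)\ge V\}.$$

Let $\pi_{a,V}$ be the prior conditioned on the closed ball around a of squared radius $e_a(V)$. This ball has mass at least V.

Fix z. Write $f=F(\cdot,z)$ and $N=(\int f^{2\rho}d\pi)^{1/(2\rho)}$, and define

$$\Delta_V(a)=\mathbf E_{b\sim\pi_{a,V}}(f(a)-f(b))^2,\qquad G(a)=f(a)^2+4s\int_0^1\Delta_V(a)V^{-1-s}dV.$$

Suppose that N > 0 and f(a) > 0. Hölder's inequality gives

$$f(a)\le\Delta_V(a)^{1/2}+V^{-1/(2\rho)}N.$$

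Hence $\Delta_V(a)\ge f(a)^2/4$ whenever $V\ge V_0:=(2N/f(a))^{2\rho}$. If $V_0\le1$, integration over $[V_0,1]$ gives $G(a)\ge f(a)^2V_0^{-s}$. The same inequality is immediate if $V_0>1$. Since $2\rho s=2\rho-2$, we obtain

$$G(a)\ge f(a)^{2\rho}(2N)^{2-2\rho}.$$

Integrating over A yields

$$N^2\le4^{\rho-1}\int_AG\,d\pi,\tag{7}$$

which also holds when N = 0.

We now integrate over z. Because F is non-negative,

$$\|F(a,\cdot)-F(b,\cdot)\|^2\le2M^2n\min(h^2(a,b),1/n).$$

Therefore

$$\int\Delta_V(a)\,d\mu^n\le2M^2n\min(e_a(V),1/n)=2M^2n\int_0^{1/n}\mathbf 1\{\pi_a(\epsilon)<V\}\,d\epsilon.$$

Using $s\int_x^1V^{-1-s}dV=x^{-s}-1$, we get

$$\int G(a)\,d\mu^n\le M^2+8M^2n\int_0^{1/n}(\pi_a(\epsilon)^{-s}-1)\,d\epsilon\le8M^2n\int_0^{1/n}\pi_a(\epsilon)^{-s}d\epsilon.$$

Together with (7), this proves the lemma. ■

**Lemma 2.2** (localization).

*Proof:* Let $m=\lceil4/\epsilon\rceil\le5/\epsilon\le n$ and $t=\lfloor n/m\rfloor\ge n\epsilon/10$. The set $E=\{L_m(\theta)\ge L_m(\theta')\}\subset\mathcal Z^m$ satisfies

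$$P_\theta^m(E^c)+P_{\theta'}^m(E)\le(1-\epsilon)^m\le1/32.$$

For $a\in B^*$, we have $\mathrm{TV}(P_a^m,P_{\theta'}^m)\le2\gamma\sqrt{2m}\le1/32$, so $P_a^m(E)\le1/16$. Put ψ = 4 on E and ψ = 1/4 elsewhere. Then $\mathbf E_\theta\psi^{-1}\le1/2$, and $\mathbf E_a\psi\le1/2$ for $a\in B^*$.

Split the sample into t blocks of length m and a shorter remainder. Let W be the product of ψ over the t blocks, and let $\Omega=\{W\ge1\}$. Markov's inequality gives $\mathbf P_\theta(\Omega^c)\le2^{-t}$.

The function $U_a=\sqrt{L_n(a)W}$ is a tensor product of t copies of $u_a=\sqrt{L_m(a)\psi}$ and one unit vector for the remainder. For $a,b\in B^*$,

$$\|u_a\|\le2^{-1/2},\qquad\|u_a-u_b\|\le2\sqrt{2m}\,h(a,b),$$

and the two unit vectors differ by at most $\sqrt{2m}\,h(a,b)$. Changing one factor at a time gives

$$\|U_a\|\le2^{-t/2},\qquad\|U_a-U_b\|\le(4t+2)2^{-t/2}\sqrt n\,h(a,b).$$

The cutoff $\chi(a)=\min\{1,(2-h(a,\theta')/\gamma)_+\}$ equals 1 on B and vanishes outside $B^*$. Its Lipschitz constant is at most $1/\gamma\le128\sqrt n$. Thus $F(a,\cdot)=\chi(a)U_a$ satisfies Lemma 2.1 with $A=B^*$ and $M=(4t+130)2^{-t/2}$. Here, for $a\in B^*$ and $b\notin B^*$, we use $F(a,\cdot)-F(b,\cdot)=(\chi(a)-\chi(b))U_a$.

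On Ω, we have $L_n(a)\le F(a,\cdot)^2$ for $a\in B$. Consequently,

$$\mathbf E_\theta\big[\mathbf 1_\Omega D_n(B)^{1/\rho}\big]\le\int\Big(\int F^{2\rho}d\pi\Big)^{1/\rho}d\mu^n.$$

Since $M^2\le Ce^{-cn\epsilon}$, Lemma 2.1 completes the proof. ■

**Lemma 2.3** (the denominator bound).

*Proof:* Fix a with $h^2(\theta,a)\le\epsilon$ and let $\xi_m=(L_m(a)/L_m(\theta))^{1/2}$. Both $\xi_m$ and $\xi_m^2$ are supermartingales starting at 1. Let τ be the first time that $\xi_m\le1/2$, capped at n. Then $\mathbf E\xi_\tau^2\le1$ and $\mathbf E\xi_\tau\ge\mathbf E\xi_n\ge1-n\epsilon$. Hence $\mathbf E(1-\xi_\tau)^2\le2n\epsilon$, and

$$\mathbf P_\theta\Big(\min_{m\le n}\xi_m\le1/2\Big)\le8n\epsilon.$$

Average over a in the ball and apply Markov's inequality. With probability at least $1-16n\epsilon$, at least half the mass of the ball has $\xi_m>1/2$ for all m ≤ n. This proves (3).

Now assume (4). Letting ε → 0 in (3) shows that $D_n>0$ almost surely. Put $\phi=\ln(1/\pi_\theta)$, fix η > 0, and let

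$$\epsilon_i=4^{-i}+\mathrm{Leb}\{\epsilon>0:\phi(\epsilon)>\eta2^i\}.$$

Monotonicity gives $\phi(\epsilon_i)\le\eta2^i$, and integrability gives $\sum_i2^i\epsilon_i<\infty$. Apply (3) with $n=2^i$ and $\epsilon=\epsilon_i$. By Borel–Cantelli, $D_n\ge2^{-2\rho-1}e^{-2\eta n}$ for all large n. Since η is arbitrary, (5) follows. ■

### B. Proofs for Section III

**Theorem 3.1** (consistency and risk for ρ < 1).

*Proof:* Let $\kappa=2\min(\rho,1-\rho)$. Hölder's inequality gives $\int p_a^\rho p_\theta^{1-\rho}d\mu\le(1-h^2(\theta,a))^\kappa$. Therefore

$$\mathbf E_\theta\int e^{\kappa nh^2(\theta,a)}\Big(\frac{L_n(a)}{L_n(\theta)}\Big)^\rho d\pi(a)\le1.\tag{8}$$

In particular, $D_n<\infty$. By Borel–Cantelli, for each ε > 0 we eventually have $D_n(\{a:h^2(\theta,a)\ge\epsilon\})\le e^{-\kappa n\epsilon/2}$. Thus (5) alone implies consistency when ρ < 1, and Lemma 2.3 supplies (5).

The integral in (8) equals $D_n\,\mathbf E_{a\sim\hat\pi_\rho}e^{\kappa nh^2(\theta,a)}$. Two applications of Jensen's inequality give $\kappa nR_n(\theta,\rho)\le\mathbf E_\theta[-\ln D_n]$. By (3), the (1−u)-quantile of $-\ln D_n$ is at most $\ln\big(8/\pi_\theta(u/(16n))\big)$. Integrating over $u\in(0,1)$ proves the risk bound. ■

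**Theorem 3.2** (consistency for ρ > 1).

*Proof:* We have $\Gamma_n(\mathcal G)\le n\Gamma_1(\mathcal G)$, so $D_n<\infty$ by (2). Fix ε > 0. Cover the set $\{a:h^2(\theta,a)\ge\epsilon\}$ by finitely many balls B of radius $\sqrt\epsilon/256$ centered in it. By Lemma 2.2, Markov's inequality and Borel–Cantelli, each $D_n(B)$ almost surely decays exponentially. Now use (5). Finally, $\Gamma_1(\mathcal G)<\infty$ implies (4) for almost every θ. ■

**Theorem 3.3** (finite entropy suffices).

*Proof:* It is enough to prove (5). Conditioning the prior on a set A of positive mass multiplies $D_n$ by at most $1/\pi(A)$. We may therefore assume that $D_{KL}(P_\theta\|Q)<\infty$ for all θ. Let q be the density of Q.

Take a countable $L^1$-dense set of probability densities f. Enumerate as $q_1,q_2,\dots$ the mixtures $(1-\delta)f+\delta q$ with rational $\delta\in(0,1)$. We claim that

$$\inf_jD_{KL}(p_\theta\|q_j)=0\quad\text{for every }\theta.\tag{9}$$

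Indeed, let $f\to p_\theta$ almost everywhere along a sequence. The log-ratio of $p_\theta$ to the mixture is bounded above by the $P_\theta$-integrable function $\ln(p_\theta/(\delta q))$. By Fatou's lemma, the limit superior of the divergences is at most $-\ln(1-\delta)$. This proves (9).

Work under the joint law $\mathbf P$ of θ and the observations. The sample has density $m_n=\int L_n\,d\pi$. Put $\lambda_n(a)=L_n(a)/m_n$. For each j, the ratio $\prod_{i\le n}q_j(Z_i)/m_n$ has mean at most 1, so it is eventually at most $n^2$. The strong law and (9) now give

$$\limsup_n n^{-1}\ln\lambda_n(\theta)\le0\quad\text{almost surely}.$$

Fix η > 0. The events $E_N=\{\lambda_n(\theta)\le e^{\eta n}\text{ for all }n\ge N\}$ increase to an event of probability one. Since $\hat\pi_1$ is the conditional law of θ, for n ≥ N we have

$$\hat\pi_1\{a:\lambda_n(a)\le e^{\eta n}\}\ge\mathbf P(E_N\mid Z_1,\dots,Z_n).$$

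Let n → ∞, using martingale convergence, and then let N → ∞. It follows that the left side tends to 1 almost surely. Therefore, for all large n and simultaneously for all ρ < 1,

$$D_n=\lambda_n(\theta)^{-\rho}\int\lambda_n^{\rho-1}\,d\hat\pi_1\ge\tfrac12e^{-\eta n}.$$

Letting η decrease to zero along a sequence and applying Fubini's theorem gives (5) for almost every θ. ■

**Theorem 3.4** (the parametric rate).

*Proof:* Choose $\rho'>1$ with $\rho'\ge\rho$ such that $s'=1-1/\rho'$ satisfies $ds'<1$. At exponent ρ′ we have

$$\Gamma_n(A)\le Cn^{ds'}\pi(A).\tag{10}$$

By (2) and (3), the algorithm is almost surely well defined.

Consider the shell $S=\{a:\epsilon\le h^2(\theta,a)<2\epsilon\}$, where ε ≤ 1 and $x=n\epsilon\ge5$. Comparing the masses of balls shows that S is covered by a bounded number of balls B of the kind in Lemma 2.2. Apply that lemma at exponent ρ′, and pass to ρ by Hölder's inequality on B. This gives

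$$\mathbf E_\theta\big[\mathbf 1_\Omega D_n(B)^{1/\rho}\big]\le C\pi(B)^{1/\rho-1/\rho'}e^{-cx}n^{ds'}\epsilon^d\le Ce^{-cx}x^{ds'+d/\rho}\,n^{-d/\rho}.$$

So there is $c_1>0$ such that $D_n(B)\le e^{-c_1\rho x}n^{-d}$ outside an event of probability $Ce^{-c_1x}$.

Next use (3) with squared radius $e^{-c_2x}/n$, where $c_2=c_1\rho/(2d)$. Outside an event of probability $16e^{-c_2x}$, we have $D_n\ge c\,e^{-c_1\rho x/2}n^{-d}$. Hence $\mathbf E_\theta\hat\pi_\rho(S)\le Ce^{-cx}$, uniformly in θ and n. Summing over shells,

$$R_n(\theta,\rho)\le\frac5n+\sum_{x\in\{5,10,20,\dots\}}\frac{2x}n\,Ce^{-cx}\le\frac Cn.$$

■

### C. Proofs for Section IV

**Theorem 4.1** (regular models).

*Proof:* By Theorem 3.4, the upper bound needs proof only for ℓ ≥ 3 and $\rho=\ell/(\ell-2)$. Let F satisfy the assumptions of Lemma 2.1. Any coordinate difference quotient of F in the variable a has squared $L^2(\pi\times\mu^n)$ norm at most $CnM^2\pi(A)$ on its domain. By Fatou's lemma and weak compactness, $F(\cdot,z)\in H^1((0,1)^\ell)$ for almost every z, and

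$$\int\|F(\cdot,z)\|_{H^1}^2\,d\mu^n\le CnM^2\pi(A).$$

The classical Sobolev inequality on the cube is $\|f\|_{L^{2\ell/(\ell-2)}}\le C\|f\|_{H^1}$. It yields Lemma 2.1, and hence (2) and Lemma 2.2, with $\Gamma_n(A)$ replaced by $Cn\pi(A)$. Since ds = 1, this is exactly the bound (10). The proof of Theorem 3.4 now applies with ρ′ = ρ.

If $(\ell-2)\rho>\ell$, take $p_\theta(z)=f(z-\theta)$ on $\mathbb R^\ell$, where $f(z)\propto|z|^{-\ell/\rho}e^{-|z|^2}$. Since $\ell/\rho<\ell-2$, the radial function $\sqrt f$ belongs to $H^1(\mathbb R^\ell)$. Thus $h(\theta,a)/|\theta-a|$ has a positive finite limit as $a-\theta\to0$. It is continuous and positive elsewhere, so the model is regular. However, $f^\rho$ is not integrable at the origin. The normalizer is infinite as soon as one observation falls inside the cube. ■

### D. Proofs for Section V

**Theorem 5.1** (failure for ρ < 1).

*Proof:* Use $\mu=P_0$. Then $p_a(k,x)=1$ for $a\in O_k$. For $a\notin O_k$, it equals $2^k$ if x is a prefix of a, and 0 otherwise. The sets $O_k$ decrease. So $L_n$ is bounded and equals 1 on $O_{\max_iK_i}$, and the algorithm is well defined.

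Let $S_n=K_1+\dots+K_n$, and choose A ≥ 1 with $\rho(1+1/A)<1$. By Appendix I, almost surely $K_n>AS_{n-1}$ for infinitely many n. At such a time, $L_n=1$ on $O_{K_n}$. Outside $O_{K_n}$, the likelihood is at most $2^{S_n}$ and is supported on a single cylinder of mass $2^{-K_n}$. Therefore

$$\frac{\hat\pi_\rho(O_{K_n}^c)}{\hat\pi_\rho(O_{K_n})}\le2^{\rho(1+1/A)K_n-K_n+\lceil\sqrt{K_n}\rceil}\to0$$

along these times.

For $a\in O_k$, we have $h^2(0,a)\le\mathbf P(K>k)\to0$. So the posterior loss tends to $h^2(\theta,0)$ along the same times. This limit is positive for θ ≠ 0, because K is unbounded. ■

**Theorem 5.2** (failure for ρ > 1).

*Proof:* Choose $\rho_m\in\mathcal T$ so that every $\rho\in\mathcal T$ satisfies $\rho\ge\rho_m$ for all large m. Let $I_m$ be the set of sequences whose first 1 is at position m. Put $J_m=(2^{-m},2^{1-m}]$ and $H_m=\exp(4^m)$.

For k ≥ m, the set $I_m$ contains $2^{k-m}$ cylinders u of length k. We assign to each such u an interval $E_u\subset J_m$ of length at most $w_k2^{-k/\rho_m}/H_m$. The permitted lengths add up to

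$$\frac{2^{-m}}{H_m}\sum_{k\ge m}w_k2^{k(1-1/\rho_m)}=\infty.$$

We can therefore partition $J_m$ into finitely many such intervals of positive length, and leave all other $E_u$ empty. Set

$$g_u=H_m2^{k/\rho_m}\mathbf 1_{E_u},$$

and set $g_u=0$ for the all-zero cylinders. Then $\int g_u\le w_k$. Hence

$$f_\theta=1+\frac12\sum_{u\ni\theta}\Big(g_u-\int g_u\Big)\ \ge\ \frac12+\frac12\sum_{u\ni\theta}g_u$$

is a probability density on (0,1]. It defines a digit model: for $w_k>0$, the k-th component is $1+(g_u-\int g_u)/(2w_k)$, where u is the cylinder of length k containing θ.

Let $N_\theta$ be the digit model that reports K and the digit $\theta_K$, flipped with probability 1/4. Relative to the law of K and a fair bit, its density takes the values 1/2 and 3/2. Let $P_\theta$ be the equal mixture of $N_\theta$ and $f_\theta$ on the disjoint union of their sample spaces. Let μ be the equal mixture of the two reference measures. Then $p_\theta\ge1/2$, and

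$$h^2(\theta,a)\ge c\sum_kw_k\mathbf 1\{\theta_k\ne a_k\}.\tag{11}$$

Only finitely many intervals are used for each m. So $\sup_ap_a(z)<\infty$ for every z, and the algorithm is well defined. For the same reason, the densities with parameter in $I_1\cup\dots\cup I_k$ have a common bound $C_k$.

Under any $P_\theta$, the interval $(0,n^{-2/3}]$ has probability at least $n^{-2/3}/4$. Almost surely, for all large n, one of the first n observations falls in it. That observation lies in some $E_u\subset J_m$ with $4^m>n^{4/3}$. Let j be the length of u. Then $L_n\ge2^{-n}H_m2^{j/\rho_m}$ on u. For large n we have $\rho\ge\rho_m$, and so

$$\int L_n^\rho\,d\pi\ge2^{-j}\big(2^{-n}H_m2^{j/\rho_m}\big)^\rho\ge\big(2^{-n}e^{n^{4/3}}\big)^\rho.$$

It follows that, for every k,

$$\hat\pi_\rho(I_1\cup\dots\cup I_k)\le\big((2C_k)^ne^{-n^{4/3}}\big)^\rho\to0.$$

This is weak convergence to the zero sequence. Infinitely many $w_k$ are positive, so almost every θ has $\theta_k=1$ for some k with $w_k>0$. By (11), the algorithm fails at each such θ.

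Finally, if $v(\epsilon)=\epsilon^d$, then $w_k=(2^{1/d}-1)2^{-k/d}$. When θ and a first differ at digit k, we have $cw_k\le h^2(\theta,a)\le\mathbf P(K\ge k)$. Thus $h^2(\theta,a)\asymp2^{-k/d}$ and $\pi_\theta(\epsilon)\asymp\epsilon^d$. ■

**Theorem 5.3** (the non-parametric rate).

*Proof:* A model with exponent 1 also has every larger exponent, so assume r ≤ 1. Let $\mathbf P(K\ge k)=k^{-1/r}$. The parameter is (j, ω), where $j\in\{0,1,\dots\}$ has prior mass $2^{-j-1}$ and ω is an independent uniform binary sequence. Put $\eta_0=0$, and $\eta_j=2^{j(1-1/r)}/2$ for j ≥ 1.

An observation is (K, X, Y). If j ≥ 1 and $K>2^j$, then X consists of K fair bits. Otherwise X is the first K digits of ω. The variable Y is an independent Bernoulli($\eta_j$) bit.

We first check the prior mass. Given ε, let $k=\lceil(2/\epsilon)^r\rceil$. Choose a positive integer $j_0=O(\ln(2/\epsilon))$ such that $2^{j_0}\ge k$ and $|\eta_j-\eta_{j_0}|\le\epsilon/2$ for all $j\ge j_0$. If ω′ shares k digits with ω, then $(\min(j,j_0),\omega')$ is within total variation distance ε of (j, ω). Thus $\pi_\theta(\epsilon)\ge2^{-j_0-1-k}$, as required.

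Fix ρ < 1 and let $A=\lceil3/(1-\rho)\rceil$. For n ≥ 2, choose j ≥ 1 with $n^r\le2^j<2n^r$. Let E be the event that one of $K_1,\dots,K_n$, denoted by $K^*$, lies in $[A2^j,2A2^j)$ and all the others are at most $2^j$. Then

$$\mathbf P(E)\ge n(A2^j)^{-1/r}(1-2^{-1/r})(1-1/n)^{n-1}\ge c.$$

Suppose that E occurs and the truth has index 0, so that every Y is zero. Take densities relative to the law of K, uniform X, and counting measure for Y. Let $S=\sum_iK_i$, and let $T_i$ be the integral of $L_n^\rho$ over the parameters with index i. Then $T_0=2^{\rho S-K^*-1}$. For $2^i\ge K^*$ we have $T_i\le2^{-i}T_0$, so these indices contribute at most $T_0$ in total.

Since $\eta_j\le1/2$ and $n\eta_j\le2^{j-1}$, we have $(1-\eta_j)^n\ge4^{-n\eta_j}\ge2^{-2^j}$. Restricting to sequences that share $2^j$ digits with the truth gives

$$T_j\ge2^{-j-1}\,2^{-2^j}\,2^{\rho(S-K^*)}\,2^{-2^j}\ge2^{(1-\rho)K^*-3\cdot2^j}\,T_0\ge T_0.$$

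Hence the indices i ≥ 1 with $2^i<K^*$ have posterior mass at least 1/3. Each of them has $\eta_i\ge(2A2^j)^{1-1/r}/2\ge cn^{r-1}$. Considering Y alone, its squared distance from the truth is at least $1-\sqrt{1-\eta_i}\ge\eta_i/2$. Index 0 has prior mass 1/2, so $\bar R_n(\rho)\ge cn^{r-1}$. ■

## VII. Discussions

We have determined how much local prior mass the Gibbs algorithm needs in order to learn its own prior. The requirement is logarithmic for ρ < 1, vanishes at ρ = 1, and is polynomial for ρ > 1.

The two failures have different causes. An observation that correctly identifies a cell of prior mass V has likelihood ratio 1/V there, and gives the cell Gibbs weight $V^{1-\rho}$. For ρ < 1, sharper evidence thus receives less weight, and a parameter that explains the observation as noise can win. For ρ > 1, a spurious likelihood ratio of order $V^{-1/\rho}$ is already enough to offset the prior. The second integral in (1) measures how many such spikes the Hellinger geometry permits.

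None of this conflicts with [1], whose assumptions on likelihood ratios and on ρ exclude our examples. It shows that some assumption of that kind is needed for the near-optimality of the Gibbs algorithm, even on average over its own prior.

The test (1) is exact for the classes $\mathcal M(v)$. An individual model can behave better than its class, as Theorem 3.3 shows. We have not characterized the set of consistent temperatures for a single given model.

## Appendix I: Sums With Infinite Mean

The following fact is due to Kesten (see [16]). We include a short proof.

*Proposition 1.1:* Let $K,K_1,K_2,\dots$ be iid with K ≥ 1 and $\mathbf EK=\infty$, and let $S_n=\sum_{i\le n}K_i$. For every A ≥ 1, almost surely $K_{n+1}>AS_n$ for infinitely many n.

*Proof:* Let $m(x)=\mathbf E\min(K,x)$ and $\phi(x)=x/m(x)$. The function φ is continuous and non-decreasing, equals 1 at x = 1, and tends to infinity. The variables $\min(K,x)/m(x)$ have mean one, are bounded by φ(K), and tend to zero as x → ∞. By dominated convergence, we must have $\mathbf E\phi(K)=\infty$.

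Choose $b_n$ with $\phi(b_n)=2n$. Markov's inequality for $\sum_{i\le n}\min(K_i,b_n)$ gives $\mathbf P(S_n<b_n)\ge1/2$. Since $\phi(Ab_n)\le2An$, the numbers $\tau_n=\mathbf P(K>Ab_n)$ satisfy

$$\sum_n\tau_n\ge\sum_n\mathbf P(\phi(K)>2An)=\infty.$$

Now consider

$$T=\sum_n\mathbf P(K_{n+1}>AS_n\mid K_1,\dots,K_n)\ge\sum_n\tau_n\mathbf 1\{S_n<b_n\}.$$

If $\mathbf P(T\le M)\ge3/4$ for some finite M, then $M\ge\sum_n\tau_n/4$, which is impossible. So T = ∞ with positive probability. This event is invariant under finite permutations, and has probability one by the Hewitt–Savage law. Lévy's conditional Borel–Cantelli lemma gives the result. ■

## References

[1] T. Zhang, "Information-theoretic upper and lower bounds for statistical estimation," *IEEE Trans. Inf. Theory*, vol. 52, pp. 1307–1321, 2006.

[2] J. L. Doob, "Application of the theory of martingales," in *Le Calcul des Probabilités et ses Applications*. CNRS, 1949, pp. 23–27.

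[3] A. Lijoi, I. Prünster, and S. G. Walker, "Extending Doob's consistency theorem to nonparametric densities," *Bernoulli*, vol. 10, pp. 651–663, 2004.

[4] S. Walker and N. L. Hjort, "On Bayesian consistency," *J. Roy. Statist. Soc. B*, vol. 63, pp. 811–821, 2001.

[5] T. Zhang, "From ε-entropy to KL-entropy: Analysis of minimum information complexity density estimation," *Ann. Statist.*, vol. 34, pp. 2180–2210, 2006.

[6] A. Bhattacharya, D. Pati, and Y. Yang, "Bayesian fractional posteriors," *Ann. Statist.*, vol. 47, pp. 39–66, 2019.

[7] J. W. Miller, "Asymptotic normality, concentration, and coverage of generalized posteriors," *J. Mach. Learn. Res.*, vol. 22, 2021.

[8] A. Barron and T. Cover, "Minimum complexity density estimation," *IEEE Trans. Inf. Theory*, vol. 37, pp. 1034–1054, 1991.

[9] L. I. Hedberg, "On certain convolution inequalities," *Proc. Amer. Math. Soc.*, vol. 36, pp. 505–510, 1972.

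[10] I. A. Ibragimov and R. Z. Has'minskii, *Statistical Estimation: Asymptotic Theory*. Springer, 1981.

[11] L. Le Cam, "Convergence of estimates under dimensionality restrictions," *Ann. Statist.*, vol. 1, pp. 38–53, 1973.

[12] A. Barron, "The exponential convergence of posterior probabilities with implications for Bayes estimators of density functions," Dept. of Statistics, Univ. of Illinois, Tech. Rep. 7, 1988.

[13] L. Birgé, "About the non-asymptotic behaviour of Bayes estimators," *J. Statist. Plann. Inference*, vol. 166, pp. 67–77, 2015.

[14] L. Birgé, "Approximation dans les espaces métriques et théorie de l'estimation," *Z. Wahrsch. Verw. Gebiete*, vol. 65, pp. 181–237, 1983.

[15] T. S. Ferguson, "An inconsistent maximum likelihood estimate," *J. Amer. Statist. Assoc.*, vol. 77, pp. 831–834, 1982.

[16] H. Kesten, "The limit points of a normalized random walk," *Ann. Math. Statist.*, vol. 41, pp. 1173–1205, 1970.
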